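\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\eg}{\epsilon_g}
\newcommand{\ers}{\epsilon_{\mathrm{RS}}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Random features beyond polynomial scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learning curves of random features models are known when the width $N$ and the number of examples $P$ are fixed powers of the input dimension $D$. We prove that the replica prediction stays accurate far outside this range. Our setting is ridge regression with inputs and hidden weights uniform on the sphere and arbitrary square-integrable labels. Put $\varepsilon_0=1/\min(N,P)+e^{-D}$. For an activation of linear growth and small $\varepsilon_0$, the average generalization error is within $\varepsilon_0^{c}\,\E y^2$ of the prediction, provided that $\max(N,P)\ge D$, that $\log NP\le\varepsilon_0^{-c}$, and that the ridge is at least $\varepsilon_0^{c}\max(1,P/N)$. One non-asymptotic bound thus covers sizes from linear to doubly exponential in $D$. At infinite width it holds for every normalized dot-product kernel, and there we show that an error exponentially small in $D$ is unavoidable. A more general form of the bound gives exact learning curves for Fourier features with exponentially many examples and units. In that regime the steps of the usual staircase merge, and the amplification of label noise has a transition at an explicit exponential sample size.
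\end{abstract}

\tableofcontents

\section{Introduction}

A wide neural network whose hidden weights stay at their initial values is a linear model on a random set of functions. This is the random features model (RFM)~\cite{RR}, which becomes a kernel machine at infinite width. In high dimension both models learn a target one polynomial degree at a time. Degree $\ell$ requires about $D^\ell$ examples and as many hidden units, and so the learning curve is a staircase~\cite{GMMM,MMM,XHMLP}.

Aguirre-L\'opez, Franz and Pastore~\cite{AFP} computed this curve by the replica method for $P\sim D^K$ examples and $N\sim D^L$ units. They also noticed something that their derivation does not explain. When all degrees are kept in the equations with their finite multiplicities, a single formula follows simulations at $D=30$ across orders of magnitude of $N$ and $P$, although the scales $D^\ell/\ell!$ are then poorly separated. This raises the question of what the small parameter of the theory really is.

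Sharp results for the actual features on the sphere have so far been proved at polynomial sizes. There a single degree is being learned, the lower ones have negligible dimension, and the higher ones act as noise. The ratio between the dimensions of consecutive degrees is about $1+D/\ell$, so this picture ends when $\ell$ is comparable to $D$, that is, when $P$ is exponential in $D$. The usual tool for controlling the features, hypercontractivity, also deteriorates exponentially with $\ell$.

In this work we show that separation of scales is not needed. We study ridge regression with inputs and hidden weights uniform on the sphere, and the generalization error averaged over the training set and the features. We find that
\begin{itemize}
\item the error of the replica formula is at most a power of $1/\min(N,P)+e^{-D}+\omega$, times a polynomial in a condition number $\Lambda$ and in the logarithm of the size of the problem (Theorem~\ref{thm:main}). Here $\omega$ is a normalized fourth moment of the activation, absent at infinite width. The labels are arbitrary in $L^2$;
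\item for activations of linear growth, such as ReLU and ELU, and a ridge that is not too small, the formula is therefore valid uniformly from $N,P\sim D$ to $N,P\sim\exp(e^{cD})$ (Corollary~\ref{cor:fixed});
\item for Fourier features of frequency $bD$, $0<b<1/2$, and $N\asymp P=e^{\Theta(D)}$, the error has an explicit limit. Past a critical exponent, and with the ridge at its natural scale, infinitely many degrees enter this limit together (Theorem~\ref{thm:fourier});
\item no bound that is uniform over kernels can be better than $e^{-CD}$, however large $P$ is (Proposition~\ref{prop:lower}).
\end{itemize}

The proof does not use concentration of general quadratic forms in the features. By rotation invariance, the average leverage of a test point does not depend on where the point is. Its fluctuations are caused only by individual examples or units with a large influence on it. We exclude these by an uncertainty principle on the sphere, which is uniform in the degree and whose gain is exponential in $D$.

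\subsection{Related works}

The formula that we prove is not new. For kernels it comes from the statistical mechanics literature~\cite{Sollich,BCP}. For random features with a general spectrum it was derived, with the eigenfunctions modelled as Gaussian variables, in~\cite{MRS,SKGB,AZP}. The closest rigorous results are the following.
\begin{itemize}
\item Mei and Montanari~\cite{MM} treat $N\asymp P\asymp D$. The plateaus between polynomial scales are found in~\cite{GMMM,MMM}, and the steps of kernel regression in~\cite{XHMLP}.
\item Hu, Lu and Misiakiewicz~\cite{HLM} obtain the limit in probability of the RFM error on the sphere at all polynomial scalings, for a fixed ridge and targets with random high-degree coefficients.
\item Non-asymptotic deterministic equivalents are proved for linear regression in~\cite{CM}, for kernels in~\cite{MS}, and for the RFM by Defilippis, Loureiro and Misiakiewicz~\cite{DLM}. They assume concentration of quadratic forms in all, or in the leading, eigenfunctions. In~\cite{MS} the assumptions are verified on the sphere at polynomial sample size. The recent local laws~\cite{FMPW,MaM} start from a hypothesis of the same kind.
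\end{itemize}
Theorem~\ref{thm:main} has no hypothesis on the eigenfunctions and reaches degrees far larger than $D$. It does not contain all of the results above: it concerns the average error, and for $P\gg N$ it needs a ridge that grows with $P/N$.

Several earlier ideas enter our argument. The leave-one-out treatment of dependent coordinates follows~\cite{BZ}. Multilinear features of growing degree, with independent input coordinates, are studied in~\cite{BVZ,Yaskov}. Random Vandermonde matrices do not obey the Marchenko--Pastur law in fixed dimension~\cite{RD}, but their moments approach it as the dimension grows~\cite{NCV}. This is the precedent for Proposition~\ref{prop:lower}. The exponential gain in our uncertainty principle parallels the one in the sharp Hausdorff--Young inequality~\cite{Beckner}. Overfitting with a dimension subpolynomial in $P$ is analysed in~\cite{MVS}, with the Gaussian ansatz as an assumption.

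\section{The model}

Let $\Sph$ be the unit sphere of $\mathbb{R}^D$, $D\ge4$, with its uniform probability measure $\mathrm{d}x$. The training set consists of $P$ independent copies $(x_\mu,y_\mu)$ of a pair $(x,y)$, with $x$ uniform on $\Sph$ and $\E y^2<\infty$. The hidden weights $F_1,\dots,F_N$ are uniform on $\Sph$, independent of each other and of the data. The student is
\begin{equation}
\hat f(x)=\frac1{\sqrt N}\sum_{i=1}^N w_i\,\sigma(F_i\cdot x),
\qquad w\ \text{minimizing}\ \ \sum_{\mu=1}^P\big(y_\mu-\hat f(x_\mu)\big)^2+\zeta|w|^2 ,
\label{eq:student}
\end{equation}
with $\zeta>0$. The activation $\sigma:[-1,1]\to\mathbb{R}$ may depend on all parameters. The customary choice is $\sigma(t)=\sigma_0(\sqrt D\,t)$. We write $\|\sigma\|_s$ for the $L^s(\Sph)$ norm of $x\mapsto\sigma(F\cdot x)$, and assume $\|\sigma\|_2<\infty$. This is the model of~\cite{AFP} with spherical vectors in place of Gaussian ones.

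Let $\cH_\ell$ be the space of spherical harmonics of degree $\ell$, and $d_\ell$ its dimension. Let $Q_\ell$ be the Gegenbauer polynomial with $Q_\ell(1)=1$, so that $|Q_\ell|\le1$. An orthonormal basis of $\cH_\ell$ satisfies $\sum_\psi\psi(x)\psi(x')=d_\ell Q_\ell(x\cdot x')$. We expand
\begin{equation}
\sigma=\sum_{\ell\ge0}\xi_\ell d_\ell Q_\ell,\qquad \lambda_\ell=\xi_\ell^2,\qquad \|\sigma\|_2^2=\sum_\ell d_\ell\lambda_\ell .
\end{equation}
Then $\int\sigma(F\cdot x)\psi(x)\dd x=\xi_\ell\psi(F)$ for $\psi\in\cH_\ell$. For a set $\cK$ of degrees, $\cH_\cK$ is the sum of the corresponding spaces and $d_\cK$ is its dimension.

By $N=\infty$ we mean kernel ridge regression with ridge $\zeta$ and kernel $\sum_\ell\lambda_\ell d_\ell Q_\ell(x\cdot x')$. Every continuous positive semidefinite dot-product kernel has this form.

The teacher is $\nu(x)=\E[y\mid x]$. We denote by $\tau_\ell^2$ the squared norm of its projection on $\cH_\ell$, and put $\Delta=\E(y-\nu(x))^2$. The noise may depend on $x$, and the labels may be binary.

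\begin{table}[h]
\centering
\begin{tabular}{cl}
Symbol & Meaning\\\hline
$D,\ N,\ P,\ \zeta$ & dimension, width, number of examples, ridge\\
$n,\ m$ & $\min(N,P)$, $\max(N,P)$\\
$d_\ell,\ \lambda_\ell,\ \tau_\ell^2$ & multiplicity, kernel eigenvalue and teacher power at degree $\ell$\\
$\kappa,\ \Gamma$ & renormalized ridge, effective number of parameters\\
$p,\ q$ & $P-\Gamma$, $N-\Gamma$\\
$\mu,\ i$ & indices of examples and of hidden units
\end{tabular}
\caption{Main symbols.}
\end{table}

\section{Generalization error}\label{sec:gen}

We study $\eg=\E(y-\hat f(x))^2$, where the average is over the training set, the hidden weights and a new pair $(x,y)$. For $\kappa>0$ and $j=1,2$ define
\begin{equation}
\Gamma=\sum_\ell\frac{d_\ell\lambda_\ell}{\lambda_\ell+\kappa},\qquad
\dot\Gamma=\sum_\ell\frac{d_\ell\lambda_\ell\,\kappa}{(\lambda_\ell+\kappa)^2},\qquad
E_j=\Delta+\sum_\ell\tau_\ell^2\Big(\frac{\kappa}{\lambda_\ell+\kappa}\Big)^{j}.
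\label{eq:sums}
\end{equation}
Fix $\kappa$ by
\begin{equation}
\kappa\,(P-\Gamma)\Big(1-\frac\Gamma N\Big)=\zeta,\qquad \Gamma<\min(N,P).
\label{eq:fixed}
\end{equation}
The left side increases from $0$ to $\infty$ on the allowed range, so there is exactly one solution. With $p=P-\Gamma$ and $q=N-\Gamma$, the replica prediction is
\begin{equation}
\ers=P\,\frac{qE_2+\dot\Gamma E_1}{pq+\dot\Gamma(p+q)},
\qquad\text{and}\qquad
\ers=\frac{PE_2}{p+\dot\Gamma}\quad\text{if }N=\infty .
\label{eq:RS}
\end{equation}
In~\cite{AFP} each degree has its own Marchenko--Pastur resolvent, on the ground that different degrees occupy almost orthogonal subspaces. In~\eqref{eq:fixed} all degrees compete for the same units and examples through the single number $\Gamma$.

Three quantities measure the accuracy of~\eqref{eq:RS}. The first is
\[
\fl=\log\big(NP\,(3+\|\sigma\|_2^2/\zeta)\big).
\]
Next choose any set $\cL$ of degrees, possibly empty, with $d_\cL\le n/\fl^2$. Let $\sigma_\perp$ be $\sigma$ with these degrees removed. With $z=\zeta\min(1,N/P)$, put
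\begin{equation}
\Lambda=1+\frac{\|\sigma_\perp\|_2^2}{z}+\frac{\|\sigma_\perp\|_\infty^2}{N\zeta},
\qquad
\omega=\frac{\|\sigma_\perp\|_4^4}{N\zeta\,z}.
\label{eq:Lambda}
\end{equation}
If $N=\infty$, drop the factor $N$ in $\fl$ and the last term of $\Lambda$, and set $\omega=0$.

\begin{theorem}\label{thm:main}
There are universal constants $C,c>0$ such that, for all $D\ge4$, $P\ge1$, $1\le N\le\infty$, $\zeta>0$, all activations and labels as above, and every admissible choice of $\cL$,
\[
\delta:=C(\Lambda\fl)^C\Big(\frac1n+e^{-D}+\omega\Big)^{c}\le1
\qquad\Longrightarrow\qquad
|\eg-\ers|\le\delta E_1 .
\]
\end{theorem}

One always has $E_1\le\E y^2$ and $\ers\ge E_2$. The bound is therefore a relative one whenever $E_1$ and $E_2$ are comparable, even if both are very small. The freedom in $\cL$ means that the ridge is compared only with the tail of the activation. The simplest choice already gives the following.

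\begin{corollary}\label{cor:fixed}
There is a universal $c_0>0$ with the following property. Let $\sigma(t)=\sigma_0(\sqrt D\,t)$ with $|\sigma_0(h)|\le K(1+|h|)$, and let $\varepsilon_0=1/n+e^{-D}$ be below a threshold depending only on $K$. If
\[
\max(N,P)\ge D,\qquad \log NP\le\varepsilon_0^{-c_0},\qquad \zeta\ge\varepsilon_0^{c_0}\max(1,P/N),
\]
then $|\eg-\ers|\le\varepsilon_0^{c_0}E_1$. For $N=\infty$ the same holds for every $\sigma$ with $\|\sigma\|_2\le K$, with $\log P$ in place of $\log NP$.
\end{corollary}

\begin{proof}
Take $\cL=\emptyset$. For finite $N$ we have $\|\sigma\|_4\le CK$, $\|\sigma\|_\infty^2\le CK^2D$ and $N\zeta=mz$. In both cases $\Lambda,\fl\le C_K\varepsilon_0^{-c_0}$ and $\omega\le C_K\varepsilon_0^{1-2c_0}$. Choose $c_0$ small and apply Theorem~\ref{thm:main}.
\end{proof}

\section{Dot-product kernels and an uncertainty principle}

Consider a kernel with unit diagonal and eigenvalues at most $1/M$. It could in principle be close to one on a fraction $1/M$ of all pairs of points. Each of $M$ examples would then have a few strongly coupled neighbours, and mean-field theory would fail. The next lemma rules this out in high dimension, whatever degrees are involved. It is proved in Appendix~\ref{app:gegenbauer}.

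\begin{lemma}\label{lem:unc}
Let $M\ge1$ and $u=\sum_\ell u_\ell d_\ell Q_\ell$, with $0\le u_\ell\le1/M$ and $u(1)\le1$. Then, with universal constants,
\[
M\|u\|_4^4\le\delta_M:=C\big(M^{-c}+e^{-cD}\big).
\]
\end{lemma}

We pass from the kernel to all functions in its span by the $TT^*$ argument of Fourier restriction theory~\cite{Tomas}.

\begin{lemma}\label{lem:TT}
Let $\Phi$ be a bounded measurable map from $\Sph$ to a separable Hilbert space, and $k(x,x')=\Phi(x)\cdot\Phi(x')$. Suppose that $\int k(x,x')^4\dd x'\le\beta$ for all $x$ in a measurable set $U$. Then every $f=v\cdot\Phi$ satisfies
\[
\int_Uf^8\le\beta|v|^8,\qquad \int_Uf^4\le\|f\|_2^{4/3}\beta^{1/3}|v|^{8/3}.
\]
\end{lemma}

\begin{proof}
Let $I=\int_Uf^8$ and $g=f^7\mathbf 1_U$. Since $I=v\cdot\int g\Phi$, we have $I^2\le|v|^2\iint|g(x)k(x,x')g(x')|$. Write the integrand as
\[
\big(|g(x)|^{8/7}k^4\big)^{1/8}\,\big(|g(x')|^{8/7}k^4\big)^{1/8}\,\big(|g(x)g(x')|^{8/7}\big)^{3/4}.
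\]
H\"older's inequality bounds the double integral by $(\beta I)^{1/4}I^{3/2}$, which gives the first claim. The second follows from $\int_Uf^4\le(\int f^2)^{2/3}I^{1/3}$.
\end{proof}

Let $\Psi_\cK(x)$ be the vector of values of an orthonormal basis of $\cH_\cK$. Taking $\Phi=\Psi_\cK/\sqrt M$ in the two lemmas gives
\begin{equation}
\|f\|_4^4\le\delta_M^{1/3}\,M\,\|f\|_2^4\qquad\text{for }f\in\cH_\cK,\quad d_\cK\le M .
\label{eq:nikolskii}
\end{equation}
Without the factor $\delta_M^{1/3}$ this is the trivial consequence of $\|f\|_\infty^2\le d_\cK\|f\|_2^2$. The kurtosis of $f$ may still be exponentially large in $D$. Only the gain over the trivial bound will matter.

\section{Cavity calculation}

We now prove Theorem~\ref{thm:main}, assuming $N<\infty$ until Section~\ref{sec:infinite}. In this section $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le C(\Lambda\fl)^CY$ with $C$ universal. The symbol $\eta$ stands for $(1/n+e^{-D}+\omega)^c$, where the universal exponent $c>0$ may decrease from line to line. By the choice of constants in the theorem, we may suppose that $n$, $D$ and $\fl$ are large, and that each $O(\eta)$ term below is smaller than $1/2$. An event is \emph{typical} if its complement has probability at most $e^{-c\fl^2}$.

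Rescale $w$ so that the ridge equals one. The activation becomes $A=\sigma/\sqrt{N\zeta}$, with coefficients $\alpha_\ell=\xi_\ell/\sqrt{N\zeta}$, and~\eqref{eq:Lambda} gives
\begin{equation}
m\|A_\perp\|_2^2\le\Lambda,\qquad\|A_\perp\|_\infty^2\le\Lambda,\qquad m\|A_\perp\|_4^4=\omega .
\label{eq:hyp}
\end{equation}

We need slightly more general systems. A \emph{system} consists of independent uniform points $x_\mu$ (rows) and $F_i$ (columns), with deterministic weights $c_\mu,c_i'\in[0,1]$. There are at most $2P$ rows, at least $P$ of which have weight one. The columns obey the same condition with $N$. Define
\begin{gather*}
Z_{\mu i}=c_\mu c_i'A(F_i\cdot x_\mu),\qquad
\phi(x)=\big(c_i'A(F_i\cdot x)\big)_i,\qquad
\phi'(F)=\big(c_\mu A(F\cdot x_\mu)\big)_\mu,\\
G=(I+Z^\top Z)^{-1},\qquad G'=(I+ZZ^\top)^{-1},\qquad f_w=w\cdot\phi,\\
H(x,x')=\phi(x)^\top G\phi(x'),\qquad H'(F,F')=\phi'(F)^\top G'\phi'(F'),\\
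R(F,x)=A(F\cdot x)-\phi'(F)^\top ZG\phi(x).
\end{gather*}
The \emph{leverages} are $h(x)=H(x,x)$ and $h'(F)=H'(F,F)$. We also regard $H$ and $H'$ as integral operators on $L^2(\Sph)$. A superscript $(\mu)$ or $(i)$ indicates that a row or a column has been deleted.

Because of~\eqref{eq:hyp} and $ZG=G'Z$, the setting is symmetric under the exchange of rows and columns. Every statement therefore has a \emph{mirror} version, with the roles of $P$ and $N$ exchanged.

Since $\|A\|_\infty\le\sqrt\Lambda+\sqrt n\|A\|_2$, all the quantities just defined, apart from $f_w$, are bounded by a fixed power of $\Lambda e^\fl$. Atypical events contribute $O(e^{-k\fl})$ to their moments, for every fixed $k$. We omit these contributions.

\subsection{A priori bounds}

We use two standard forms of the matrix Chernoff inequality~\cite{Oliveira,Tropp}. Let $Y_1,\dots,Y_k$ be i.i.d.\ vectors.
\begin{itemize}
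\item[(C1)] If they lie in a separable Hilbert space and $|Y_1|^2\le b$, then for $s\ge1$ we have $\|\sum_jY_jY_j^\top\|\le C(k\|\E Y_1Y_1^\top\|+bs)$ with probability at least $1-Ck^2e^{-s}$.
\item[(C2)] If they lie in $\mathbb{R}^d$, with $\E Y_1Y_1^\top=I$ and $|Y_1|^2=d$, then $\sum_jY_jY_j^\top\ge (k/2)I$ with probability at least $1-de^{-k/(8d)}$.
\end{itemize}

Let $\cK=\cL\cup\{\ell:\alpha_\ell^2>\Lambda\fl^2/(mP)\}$. By~\eqref{eq:hyp}, $d_\cK\le2P/\fl^2$. The labels $\lo$ and $\hi$ denote the parts of a function of $x$ with degrees inside and outside $\cK$. We have
\begin{equation}
m\|A_\hi\|_2^2\lesssim1,\qquad mP\max_{\ell\notin\cK}\alpha_\ell^2\lesssim1,\qquad\|A_\hi\|_\infty\lesssim1,\qquad m\|A_\hi\|_4^4\lesssim\eta .
\label{eq:hi}
\end{equation}
For the last two bounds, note that $A_\perp-A_\hi$ lies in $\cH_\cK$ and has squared norm at most $\Lambda/m$. Its supremum is thus at most $\sqrt\Lambda$, and~\eqref{eq:nikolskii} applies to it with $M=P$.

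\begin{lemma}\label{lem:apriori}
Consider a system, possibly with up to two points deleted. Typically, for all $w$,
\begin{equation}
P\|f_w\|_2^2+\sum_\mu f_w(x_\mu)^2\lesssim w^\top G^{-1}w ,
\label{eq:apriori}
\end{equation}
and hence $\|H\|_{\mathrm{op}}\lesssim1/P$. For each fixed $x$, typically $h(x)\lesssim1$.
\end{lemma}

\begin{proof}
We use (C1) with $s=\fl^2$. The weights can only decrease the sums to which it is applied. In dimension one, (C1) and~\eqref{eq:hi} show that, for fixed $x$ and $F$, typically
\begin{equation}
|\phi_\hi(x)|^2\lesssim1,\qquad\sum_\mu A_\hi(F\cdot x_\mu)^2\lesssim1 .
\label{eq:G0}
\end{equation}
Next, typically, for all $w$,
\begin{equation}
P\|w\cdot\phi_\hi\|_2^2\lesssim|w|^2,\qquad\sum_\mu\big(w\cdot\phi_\hi(x_\mu)\big)^2\lesssim|w|^2 .
\label{eq:G1}
\end{equation}
The first bound is (C1) for the functions $x\mapsto A_\hi(F_i\cdot x)$, viewed as vectors of $L^2(\Sph)$. For the second, condition on the columns and apply (C1) to the vectors $\phi_\hi(x_\mu)$, each replaced by zero if it violates~\eqref{eq:G0}. Their second moment is controlled by the first bound, and typically none of them is replaced.

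Finally, (C1) and (C2) for the vectors $\Psi_\cK(x_\mu)$ show that typically
\begin{equation}
\frac P4\|f\|_2^2\le\sum_\mu c_\mu^2f(x_\mu)^2\le\sum_\mu f(x_\mu)^2\lesssim P\|f\|_2^2\qquad\text{for all }f\in\cH_\cK .
\label{eq:G2}
\end{equation}

Now $w^\top G^{-1}w=|w|^2+\sum_\mu c_\mu^2f_w(x_\mu)^2$. By~\eqref{eq:G1} and~\eqref{eq:G2} this gives $P\|f_w^\lo\|_2^2\lesssim w^\top G^{-1}w$, and~\eqref{eq:apriori} follows. The norm of $H$ is the supremum of $\|f_w\|_2^2/w^\top G^{-1}w$. Likewise $h(x)$ is the supremum of $f_w(x)^2/w^\top G^{-1}w$, and $f_w(x)^2\le2d_\cK\|f_w^\lo\|_2^2+2|w|^2|\phi_\hi(x)|^2$.
\end{proof}

\subsection{Self-averaging of the leverage}

By rotation invariance, the law of $h(x)$ does not depend on $x$. Put $\chi=\E h(x)$ and $\chi'=\E h'(F)$. Both are $O(1)$ by Lemma~\ref{lem:apriori}. The number $\chi$ plays the part of the susceptibility $\chi^\star$ of~\cite{AFP}.

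\begin{lemma}\label{lem:var}
For every system, every row $\mu$ and every $x$, we have $\E(h^{(\mu)}(x)-\chi)^2\lesssim\eta$.
\end{lemma}

\begin{proof}
The Sherman--Morrison and Schur complement formulas give
\begin{equation}
h^{(\mu)}(x)-h(x)=\frac{c_\mu^2H^{(\mu)}(x,x_\mu)^2}{1+c_\mu^2h^{(\mu)}(x_\mu)},\qquad
h(x)-h^{(i)}(x)=\frac{c_i'^2R^{(i)}(F_i,x)^2}{1+c_i'^2h'^{(i)}(F_i)} .
\label{eq:incr}
\end{equation}
The first identity and Lemma~\ref{lem:apriori} give $\E h^{(\mu)}(x)-\chi\lesssim1/P$. It remains to bound the variance of $h^{(\mu)}(x)$. By the Efron--Stein inequality~\cite{BLM}, this is at most the sum, over the remaining points, of the mean squared change caused by deleting that point. In view of~\eqref{eq:incr}, it suffices to prove
\begin{equation}
P\,\E H(x',x)^4\lesssim\eta,\qquad P\,\E R(F,x)^4\lesssim\eta
\label{eq:four}
\end{equation}
for systems with two points deleted, where $x,x',F$ are new independent uniform points. Indeed, the mirror of the second bound is $N\E R^4\lesssim\eta$, which controls the columns.

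\emph{Step 1: the form of the two functions.} We have $H(x',\cdot)=f_w$ with $w=G\phi(x')$, and $w^\top G^{-1}w=h(x')$. Also $R(F,x)=A(F\cdot x)-f_w(x)$ with $w=Z^\top G'\phi'(F)$, and in this case
\[
|w|^2+\sum_\mu c_\mu^2R(F,x_\mu)^2=h'(F).
\]
Typically $h(x')$ and $h'(F)$ are $O(1)$. By~\eqref{eq:G0}--\eqref{eq:G2}, the $\lo$ part of each function then has squared norm $O(1/P)$. So both functions of $x$ can be written as
\begin{equation}
v\cdot\Phi(x)+\iota A_\hi(F\cdot x),\qquad\Phi=\big(\Psi_\cK/\sqrt P,\ \phi_\hi\big),\qquad|v|\lesssim1,
\label{eq:form}
\end{equation}
with $\iota=0$ for $H$ and $\iota=1$ for $R$. By~\eqref{eq:G1}, $P\|v\cdot\Phi\|_2^2\lesssim1$. Hence, typically,
\begin{equation}
|H(x',x)|+|R(F,x)|\lesssim1,\qquad P\!\int H(x',x)^2\dd x'\lesssim1,\qquad N\!\int R(F,x)^2\dd F\lesssim1 .
\label{eq:two}
\end{equation}
The second bound uses the symmetry of $H$. The third is the mirror of $P\int R^2\dd x\lesssim1$.

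\emph{Step 2: the kernel of $\phi_\hi$.} For fixed $x,x'$, the kernel $k_\hi(x,x')=\sum_ic_i'^2A_\hi(F_i\cdot x)A_\hi(F_i\cdot x')$ is a sum of at most $2N$ independent terms. Write $*$ for the composition of two kernels as integral operators. Then
\[
\E k_\hi^4\le C\Big[N^4(A_\hi*A_\hi)^4+N^2(A_\hi^2*A_\hi^2)^2+N\,A_\hi^4*A_\hi^4\Big].
\]
We integrate over $x'$. By~\eqref{eq:hi}, the kernel $mA_\hi*A_\hi$ has diagonal $O(1)$ and nonnegative eigenvalues $O(1/P)$. After rescaling, Lemma~\ref{lem:unc} bounds the first term by $O((N/m)^4\eta/P)$. For the second, Young's inequality gives $\|A_\hi^2*A_\hi^2\|_2^2\le\|A_\hi\|_2^4\|A_\hi\|_4^4\lesssim\eta/m^3$. The third integrates to $N\|A_\hi\|_4^8\lesssim N\eta/m^2$. Altogether
\[
\E\Big[P\int k_\hi(x,x')^4\dd x'\Big]\lesssim\frac Nm\,\eta .
\]
With this value of $\eta$, let $U$ be the set of $x$ for which the bracket is at most $\sqrt\eta$. It depends only on the columns, and $\Prob(x\notin U)\lesssim(N/m)\sqrt\eta$.

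\emph{Step 3: conclusion.} The kernel of $\Psi_\cK/\sqrt P$ satisfies Lemma~\ref{lem:unc} with $M=P$. Thus Lemma~\ref{lem:TT} applies to $\Phi$ and $U$ with $P\beta\lesssim\eta$, and it gives $P\int_U(v\cdot\Phi)^4\lesssim\eta$. Since also $P\|A_\hi\|_4^4\lesssim\eta$, the event $x\in U$ contributes $O(\eta)$ to both sides of~\eqref{eq:four}.

On the event $x\notin U$, we use~\eqref{eq:two} to replace fourth powers by squares, and then integrate over $x'$ or $F$ first. The contributions are $O(\Prob(x\notin U))$ for $H$ and $O((P/N)\Prob(x\notin U))$ for $R$. Both are $O(\eta)$, because $P\le m$.
\end{proof}

\subsection{Self-consistent equations}

For a system, put
\[
\hat p=\sum_\mu\frac{c_\mu^2}{1+c_\mu^2\chi},\qquad\hat q=\sum_i\frac{c_i'^2}{1+c_i'^2\chi'} .
\]
Then $P\lesssim\hat p\le2P$ and $N\lesssim\hat q\le2N$. We write $\Gamma[u]$ and $E_j[u]$ for the sums~\eqref{eq:sums} at $\kappa=N\zeta/u$, where $\lambda_\ell/\kappa=\alpha_\ell^2u$.

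\begin{lemma}\label{lem:sc}
Attach labels to the rows so that the $(x_\mu,y_\mu)$ are independent copies of $(x,y)$, and let $Y=(c_\mu y_\mu)_\mu$. Then, each up to a factor $1+O(\eta)$,
\[
\E\,Y^\top G'Y=\hat p\,E_1[\hat p\hat q],\qquad\hat p\chi=\Gamma[\hat p\hat q],\qquad\hat q\chi'=\Gamma[\hat p\hat q].
\]
\end{lemma}

\begin{proof}
First let $y=\psi(x)$, for a unit vector $\psi\in\cH_\ell$, and write $\alpha=\alpha_\ell$. Put
\[
r=G'Y,\qquad w=Z^\top r,\qquad V=\E\,Y\cdot r=\E\big(|r|^2+|w|^2\big),\qquad\mathsf m=\E\langle f_w,\psi\rangle .
\]
Thus $w$ is the ridge solution and $r=Y-Zw$ is its residual. The normal equations give
\begin{equation}
w-w^{(\mu)}=c_\mu r_\mu G^{(\mu)}\phi(x_\mu),\qquad
\big(1+c_\mu^2h^{(\mu)}(x_\mu)\big)r_\mu=c_\mu\big(\psi-f_{w^{(\mu)}}\big)(x_\mu).
\label{eq:loo}
\end{equation}
Multiply the second identity by $\psi(x_\mu)$ and average. Since $w^{(\mu)}$ is independent of $x_\mu$, the first identity turns the result into
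\[
\E\big[(1+c_\mu^2h^{(\mu)}(x_\mu))\,r_\mu\psi(x_\mu)\big]=c_\mu(1-\mathsf m)+c_\mu^2\,\E\big[r_\mu\,(H^{(\mu)}\psi)(x_\mu)\big].
\]
Lemma~\ref{lem:var} holds at every fixed $x$, so $\E[\psi(x_\mu)^2(h^{(\mu)}(x_\mu)-\chi)^2]\lesssim\eta$. No higher moment of $\psi$ is needed for this. Lemma~\ref{lem:apriori} gives $\E(H^{(\mu)}\psi)(x_\mu)^2\lesssim P^{-2}$. By Cauchy--Schwarz,
\[
(1+c_\mu^2\chi)\,\E\,r_\mu\psi(x_\mu)=c_\mu(1-\mathsf m)+O\big(\eta(\E r_\mu^2)^{1/2}\big).
\]
We multiply by $c_\mu/(1+c_\mu^2\chi)$ and sum over the rows:
\begin{equation}
V=\hat p(1-\mathsf m)+O(\eta\sqrt{PV}).
\label{eq:row}
\end{equation}

For a column, the corresponding identities are
\[
r^{(i)}-r=c_i'w_iG'^{(i)}\phi'(F_i),\qquad\big(1+c_i'^2h'^{(i)}(F_i)\big)w_i=c_i'\,\phi'(F_i)\cdot r^{(i)} .
\]
Since $\int\phi'(F)\psi(F)\dd F=\alpha Y$, they give
\[
\E\big[(1+c_i'^2h'^{(i)}(F_i))\,w_i\psi(F_i)\big]=c_i'\alpha V+c_i'^2\,\E\big[w_i\,(H'^{(i)}\psi)(F_i)\big].
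\]
Moreover $\langle f_w,\psi\rangle=\alpha\sum_ic_i'w_i\psi(F_i)$. The mirror estimates therefore yield
\begin{equation}
\mathsf m=\alpha^2\hat qV+O\big(\eta|\alpha|\sqrt{NV}\big).
\label{eq:col}
\end{equation}
By~\eqref{eq:row} and~\eqref{eq:col}, the ratio $v=V(1+\alpha^2\hat p\hat q)/\hat p$ satisfies $v=1+O(\eta\sqrt v)$. Hence
\begin{equation}
V=\frac{\hat p}{1+\alpha_\ell^2\hat p\hat q}\,\big(1+O(\eta)\big),\qquad\text{uniformly in }\ell\text{ and }\psi .
\label{eq:mode}
\end{equation}

Now take general labels. The contribution of the teacher to $\E Y^\top G'Y$ is a bounded, rotation invariant quadratic form in $\nu$. By Schur's lemma it has no terms coupling different degrees, so it is given by~\eqref{eq:mode}. The noise is conditionally centered and contributes only through the entries $G'_{\mu\mu}=1/(1+c_\mu^2h^{(\mu)}(x_\mu))$. By rotation invariance, $G'_{\mu\mu}$ is independent of $(x_\mu,y_\mu)$. By Lemma~\ref{lem:var} the noise thus contributes $\Delta\hat p(1+O(\eta))$. This proves the first formula.

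Finally, $\phi'(F)=\sum_\psi\alpha_\psi\psi(F)Y_\psi$ in $L^2$, where $\psi$ runs over an orthonormal basis of harmonics and $Y_\psi=(c_\mu\psi(x_\mu))_\mu$. Therefore $\chi'=\sum_\psi\alpha_\psi^2\,\E Y_\psi^\top G'Y_\psi$. Summing~\eqref{eq:mode} gives the third formula, and the second is its mirror.
\end{proof}

\subsection{From the training cost to the generalization error}\label{sec:final}

Add to the training set $P$ new examples of weight $\sqrt t$, where $0\le t\le1$. Let $\mathcal C(t)=Y^\top G'Y$ be the minimal regularized cost of this system. Let $\mathbf e$ be the vector of errors of the original student on the new examples, so that $\E|\mathbf e|^2=P\eg$. Let $Z_2$ be the unweighted feature matrix of these examples. Minimizing over the change of $w$ gives
\[
\mathcal C(t)-\mathcal C(0)=t\,\mathbf e^\top\big(I+tZ_2G_{t=0}Z_2^\top\big)^{-1}\mathbf e .
\]
By~\eqref{eq:apriori}, typically $\|Z_2G_{t=0}Z_2^\top\|\lesssim1$. The event that this bound fails depends only on the points and is rotation invariant. It is therefore independent of each single pair $(x_\mu,y_\mu)$, and its contribution to $\E|\mathbf e|^2$ is $O(e^{-k\fl}\E y^2)$ for every fixed $k$. Since $\E y^2\le(1+NP\|A\|_2^2)E_1\le e^{\fl}E_1$, we obtain
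\begin{equation}
\E\,\mathcal C(t)-\E\,\mathcal C(0)=tP\eg\,(1+O(t))+O(\eta PE_1).
\label{eq:diff1}
\end{equation}

We evaluate the left side with Lemma~\ref{lem:sc}. For real $\tilde P,\tilde N>0$, the equations
\[
p+\Gamma[pq]=\tilde P,\qquad q+\Gamma[pq]=\tilde N
\]
have a unique positive solution, for the same reason as~\eqref{eq:fixed}. At $(P,N)$ it is the pair $(p,q)$ of Section~\ref{sec:gen}. Put $\cV(\tilde P,\tilde N)=pE_1[pq]$ and $J=pq+\dot\Gamma(p+q)$. Implicit differentiation gives
\begin{equation}
\partial_{\tilde P}\log p=\frac{q+\dot\Gamma}J,\qquad
\partial_{\tilde P}\log q=-\frac{\dot\Gamma}J,\qquad
\partial_{\tilde P}\cV=\frac{p\,(qE_2+\dot\Gamma E_1)}J\le E_1 .
\label{eq:jac}
\end{equation}
In particular $\ers=(P/p)\,\partial_{\tilde P}\cV(P,N)$. The first two derivatives in~\eqref{eq:jac} are at most $1/p$ in absolute value. By symmetry, those with respect to $\tilde N$ are at most $1/q$. Also, $\dot\Gamma$, $E_1$ and $E_2$ change by a factor at most $e^{2|s|}$ when $\log pq$ changes by $s$.

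For the system with parameter $t$, the definitions of $\hat p$ and $\hat q$ read
\[
\hat p(1+\chi)=P+tP\frac{1+\chi}{1+t\chi},\qquad\hat q(1+\chi')=N .
\]
By Lemma~\ref{lem:sc}, $(\hat p,\hat q)$ is thus the exact solution at a point
\[
\tilde P_t=P+tP(1+\chi)+O\big((t^2+\eta)P\big),\qquad\tilde N_t=N+O(\eta N),
\]
and $\E\,\mathcal C(t)=\cV(\tilde P_t,\tilde N_t)(1+O(\eta))$.

Freeze the value of $\eta$ and take $t=\sqrt\eta$. Recall that $P\lesssim\hat p$ and $N\lesssim\hat q$. Integrating the derivative bounds shows that $p$, $q$, $E_1$ and $\partial_{\tilde P}\cV$ vary by factors $1+O(t)$ on the triangle with vertices $(\tilde P_0,\tilde N_0)$, $(\tilde P_t,\tilde N_t)$ and $(P,N)$. On this triangle $N|\partial_{\tilde N}\cV|\lesssim PE_1$. It also follows that $1+\chi=(P/p)(1+O(t))$ and that $\ers\lesssim E_1$. Therefore
\begin{equation}
\E\,\mathcal C(t)-\E\,\mathcal C(0)=tP\ers+O\big((t^2+\eta)PE_1\big).
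\label{eq:diff2}
\end{equation}
Comparing~\eqref{eq:diff1} and~\eqref{eq:diff2} gives $|\eg-\ers|\lesssim\sqrt\eta\,E_1$. This is Theorem~\ref{thm:main} for finite $N$.

\subsection{Infinite width}\label{sec:infinite}

For $N=\infty$, put $\beta_\ell=\lambda_\ell/\zeta$ and $\phi(x)=(\sqrt{\beta_\psi}\,\psi(x))_\psi\in\ell^2$. Let $Z$ have rows $c_\mu\phi(x_\mu)$, and define $G$, $G'$, $H$, $h$, $\chi$ and $\hat p$ as before. There are no random columns.

Take $\cK=\cL\cup\{\ell:\beta_\ell>\Lambda\fl^2/P\}$. The first bounds in~\eqref{eq:G0} and~\eqref{eq:G1} are now deterministic, and Lemma~\ref{lem:apriori} follows as before. In Lemma~\ref{lem:var} only $H$ occurs. Lemma~\ref{lem:unc} applies directly to $k_\hi$, so we can take $U=\Sph$.

Equation~\eqref{eq:row} is unchanged, and~\eqref{eq:col} becomes the identity $\mathsf m=\beta_\ell V$. Hence $V=(1+O(\eta))\,\hat p/(1+\beta_\ell\hat p)$.

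To find $\chi$, let $e_\psi$ be the coordinate vector of a harmonic $\psi$ of degree $\ell$. Put $w=Ge_\psi$, $r=-Zw$ and $W=\E\,e_\psi\cdot w=\E(|w|^2+|r|^2)$. The identities~\eqref{eq:loo} hold with the target replaced by zero. The argument for~\eqref{eq:row} then gives
\[
\E\sum_\mu c_\mu r_\mu\psi(x_\mu)=-\hat p\sqrt{\beta_\ell}\,W+O(\eta\sqrt{PW}).
\]
Since $w=e_\psi+Z^\top r$, we get $(1+\beta_\ell\hat p)W=1+O(\eta\sqrt{\beta_\ell\hat pW})$, and so $W=(1+O(\eta))/(1+\beta_\ell\hat p)$. As $\chi=\sum_\psi\beta_\psi W_\psi$, the first two formulas of Lemma~\ref{lem:sc} hold with $\kappa=\zeta/\hat p$.

Section~\ref{sec:final} now applies with the single equation $p+\Gamma=\tilde P$. For this equation $\partial_{\tilde P}\log p=1/(p+\dot\Gamma)$ and $\partial_{\tilde P}\cV=pE_2/(p+\dot\Gamma)$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Regimes without separation of scales}

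We apply the theorem to Fourier features,
\begin{equation}
\sigma(t)=\cos(bDt)+\sin(bDt),\qquad0<b<\tfrac12 .
\label{eq:fourier}
\end{equation}
For inputs of norm $\sqrt D$, this corresponds to frequency vectors with coordinates of size $b$, that is, to a bandwidth independent of the dimension. For $a>0$ define $g>1$, $\varrho\in(0,1)$ and $a_c>0$ by
\[
g=1+\frac1a,\qquad\varrho+\frac1\varrho=\frac{2a+1}b,\qquad a_c(1+a_c)=b^2 .
\]
Then $g\varrho^2<1$ exactly when $a>a_c$. If $\ell/D\to a$, then $D^{-1}\log d_\ell\to(1+a)\log(1+a)-a\log a$.

\begin{theorem}\label{thm:fourier}
Let $\sigma$ be given by~\eqref{eq:fourier}. Let $D\to\infty$ with $\ell/D\to a$, $P/d_\ell\to\bar P$ and $N/d_\ell\to\bar N$, where $a,\bar P,\bar N\in(0,\infty)$. Suppose that $\Delta$ is fixed and that $\tau^2_{\ell+j}=\theta_j$ for $j\ge-\ell$, where $(\theta_j)_{j\in\mathbb Z}$ is a fixed summable sequence.
\begin{enumerate}
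\item[(i)] If $a<a_c$ and $\zeta>0$ is fixed, then
\[
\eg\to\Big(\Delta+\sum_j\theta_j\Big)\frac{\bar P\bar N}{\bar P\bar N-\gamma^2},
\]
where $\gamma\in(0,\min(\bar P,\bar N))$ solves $(\bar P-\gamma)(1-\gamma/\bar N)=\zeta\gamma$.
\item[(ii)] If $a>a_c$ and $\zeta/(d_\ell\lambda_\ell)\to\bar\zeta\in(0,\infty)$, then $\eg$ converges to the value given by~\eqref{eq:fixed} and~\eqref{eq:RS} with $(\bar P,\bar N,\bar\zeta)$ in place of $(P,N,\zeta)$, and with
\[
\Gamma=\sum_{j\in\mathbb Z}\frac{g^j\varrho^{2j}}{\varrho^{2j}+\kappa},\qquad
\dot\Gamma=\sum_{j\in\mathbb Z}\frac{g^j\varrho^{2j}\kappa}{(\varrho^{2j}+\kappa)^2},\qquad
E_s=\Delta+\sum_{j\in\mathbb Z}\frac{\theta_j\,\kappa^s}{(\varrho^{2j}+\kappa)^s}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:fourier}. In case (i), the degrees whose dimension is comparable to $P$ are not learned at all, and the features act on them as noise. In case (ii), every degree $\ell+j$ is partly learned and takes a positive share of the examples. The limit then involves infinitely many degrees, where each step of the polynomial staircase involves only one.

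The two cases respond differently to label noise. Take $\theta=0$ in the limiting formulas, send $\bar N\to\infty$, and then send the ridge to zero. In case (i), $\eg/\Delta\to1$. In case (ii), $\eg/\Delta\to\Gamma/\dot\Gamma>1$, evaluated where $\Gamma=\bar P$. In the language of~\cite{Mallinar}, and in this order of limits, overfitting changes from benign to tempered at $a=a_c$.

Since $\Gamma(\varrho^2\kappa)=g\Gamma(\kappa)$, the factor $\Gamma/\dot\Gamma=-\mathrm d\log\kappa/\mathrm d\log\Gamma$ is periodic in $\log\bar P$, with period $\log g$. Its mean over a period is $\log\varrho^{-2}/\log g$, which tends to $1$ as $a$ decreases to $a_c$.

\section{Accuracy of the theory in finite dimension}

One might hope that the term $e^{-D}$ in Theorem~\ref{thm:main} comes from the proof, and that large $P$ alone is enough. It is not.

\begin{proposition}\label{prop:lower}
There are universal constants $C_0,C_1,c>0$ with the following property. Let $N=\infty$ and $P=d_0+\dots+d_L\ge C_12^{4D}$. Let $\lambda_\ell=1/P$ for $\ell\le L$ and $\lambda_\ell=0$ otherwise. Take $\nu=0$, $\Delta=1$ and $\zeta=C_02^D$. Then
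\[
\ers-\eg\ge c\,2^{-6D}.
\]
\end{proposition}

Here $E_1=1$, and $\Lambda\le2$ with $\cL=\emptyset$. So for these kernels and $e^{CD}\le P\le\exp(e^{cD})$, the error of the replica formula lies between two decaying exponentials in $D$.

\begin{proof}
Let $k$ be the kernel, and let $\mu$ be the mean spectral distribution of the Gram matrix $(k(x_\mu\cdot x_{\mu'}))$. We have $k(1)=1$ and $k*k=k/P$. Hence
\[
\eg=1+\int\frac{s}{(s+\zeta)^2}\dd\mu(s).
\]
Put $u=\kappa P$. Equations~\eqref{eq:fixed} and~\eqref{eq:RS} read $u^2=\zeta(1+u)$ and $\ers=(1-(1+u)^{-2})^{-1}$. The Marchenko--Pastur law $\mu_0$ of ratio one satisfies $\int s(s+\zeta)^{-1}\dd\mu_0=1/(1+u)$. Differentiating in $\zeta$ shows that $\ers$ is given by the same integral as $\eg$, with $\mu_0$ in place of $\mu$.

The $j$th moment $M_j$ of $\mu$ is a sum over partitions of the $j$ positions of a cycle, recording which indices coincide. A singleton is removed by using $k*k=k/P$, and two adjacent equal indices are merged by using $k(1)=1$. Each non-crossing partition therefore contributes $1+O(1/P)$. For $j\le5$, each crossing partition reduces to $\{1,3\},\{2,4\}$ and contributes $v(1+O(1/P))$, where $v=P\|k\|_4^4\le1$. In this proof the $O$-constants are universal. The moments of $\mu_0$ count the non-crossing partitions. So $M_1,M_2,M_3$ agree with them up to $O(1/P)$, while $M_4=14+v+O(1/P)$ and $M_5\le52$. Taylor's formula gives
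\[
\ers-\eg=\zeta^{-2}\big[4v\zeta^{-3}+O(1/P)+O(\zeta^{-4})\big].
\]

The polynomial $k^2$ has degree at most $2L$, so $1=k(1)^4\le(d_0+\dots+d_{2L})\|k\|_4^4$. The sum $d_0+\dots+d_L$ lies between $\binom{L+D-1}{D-1}$ and twice this number. Hence $v\ge2^{-D}$. It remains to choose $C_0$ large, and then $C_1$ large.
\end{proof}

\section{Conclusions and perspectives}

For ridge regression on the sphere, the replica formula for the average error does not depend on a polynomial relation between $N$, $P$ and $D$. Under the conditions of Theorem~\ref{thm:main}, its corrections are governed by $1/\min(N,P)$, by a fourth moment of the activation, and by $e^{-D}$. This gives a reason to expect the broad agreement with simulations reported in~\cite{AFP}. Our constants, however, are far too crude to certify it at $D=30$.

Several cases are not covered. We need a positive ridge, and our bound does not treat exact interpolation or the case $P\ge N^{1+c}$ at a fixed ridge. Both would require estimates on smallest singular values. Gaussian inputs are not treated either. Their radial fluctuations are known to matter from degree $\sqrt D$ on~\cite{BVZ,Yaskov}. We also do not know whether the dependence on $\log P$, which stops the theorem at doubly exponential sizes, is necessary.

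Finally, we have considered only the quadratic loss and the mean squared error. For other losses, Gaussian equivalence can fail already at $P\sim D^2$~\cite{WHLFM}. It would be interesting to know whether the conditional theory that replaces it there is also valid beyond polynomial sizes.

\appendix
\numberwithin{equation}{section}

\section{Gegenbauer polynomials of arbitrary degree}\label{app:gegenbauer}

We prove Lemma~\ref{lem:unc}. We have $|u|\le1$ and $M\|u\|_2^2=M\sum_\ell u_\ell^2d_\ell\le1$, so we may assume that $M$ and $D$ are large. Let $t$ be a coordinate of a uniform point of $\Sph$. For every $t_0\in(0,1)$ and every integer $L\ge1$,
\begin{equation}
M\|u\|_4^4\le M\,\Prob(|t|>t_0)+\Big(\frac1M\sum_{\ell<L}d_\ell+\sup_{\ell\ge L}\ \sup_{|t|\le t_0}|Q_\ell(t)|\Big)^2 .
\label{eq:three}
\end{equation}
We choose $t_0$ and $L$ according to the size of $s=(\log M)/D$. Let $s_0$ be a small universal constant. The classical formulas used below are in~\cite{Szego}.

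\subsection{The case $s\le s_0$}

Take $t_0=2\sqrt s$. Then $\Prob(|t|>t_0)\le2e^{-Dt_0^2/2}=2M^{-2}$.

Take $L=\lceil k\rceil$, where $k=\log M/(4\log(1/s))$. Counting polynomials in $D$ variables gives
\[
\sum_{\ell<L}d_\ell\le\Big(\frac{2eD}k\Big)^k=\Big(\frac{8e\log(1/s)}s\Big)^k\le s^{-2k}=M^{1/2}.
\]

Laplace's formula states that $Q_\ell(t)=\E(t+\mathrm i\sqrt{1-t^2}\,X)^\ell$, where $X$ is a coordinate of a uniform unit vector in $\mathbb{R}^{D-1}$. The number in parentheses has modulus at most one. Also $(\E|X|^L)^{1/L}\le C\sqrt{L/D}$ and $L\le\log M$. For $\ell\ge L$ and $|t|\le t_0$ it follows that
\[
|Q_\ell(t)|\le\E(t_0+|X|)^L\le(C\sqrt s)^L\le s^{L/4}\le M^{-1/16}.
\]
So the right side of~\eqref{eq:three} is at most $CM^{-1/8}$.

\subsection{The case $s>s_0$}

Put $R=M^{1/(D-1)}\ge e^{s_0}$, $\vartheta_0=1/(2R)$ and $t_0=\cos\vartheta_0$. The two polar caps of angle $\vartheta_0$ have total measure at most $\sin^{D-1}\vartheta_0\le2^{1-D}/M$.

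Take $L=\lceil c_1RD\rceil$, with $c_1\le1/8$ to be chosen. Put $B(a)=(1+a)(1+1/a)^a$. The entropy bound on binomial coefficients gives
\[
\sum_{\ell<L}d_\ell\le2\binom{L+D-2}{D-1}\le2B(2c_1R)^{D-1}.
\]
We can fix $c_1$ so that $B(2c_1R)\le Re^{-s_0/2}$ for all $R\ge e^{s_0}$. For $R\ge10$ this follows from $B(a)\le e(1+a)$. For $R\le10$ it follows from $B(a)\to1$ as $a\to0$. The degrees below $L$ thus contribute at most $2e^{-s_0(D-1)/2}$ in~\eqref{eq:three}.

Now let $\ell\ge L$ and $E=\ell(\ell+D-2)$. The function $y(\vartheta)=Q_\ell(\cos\vartheta)$ solves
\[
y''+(D-2)\cot\vartheta\;y'+Ey=0,\qquad y(0)=1,\quad y'(0)=0 .
\]
Put $\vartheta_1=c_1D/(2\sqrt E)$, so that $\vartheta_1\le\vartheta_0\le1/2$. On $(0,\vartheta_1]$ we have $(D-2)\cot\vartheta\ge D/(4\vartheta_1)\ge4\sqrt E$. As long as $y>0$, the function $v=-y'/y$ satisfies
\[
v'=E+v^2-(D-2)\cot\vartheta\;v,\qquad v(0)=0 .
\]
The right side is negative at $v=\sqrt E$. Hence $v<\sqrt E$ on $[0,\vartheta_1]$, and $y$ does not vanish there.

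On the other hand $(v\sin^{D-2}\vartheta)'\ge E\sin^{D-2}\vartheta$, which gives $v\ge E\sin\vartheta/(D-1)$. Integrating once more,
\[
0<y(\vartheta_1)\le\exp\Big(-\frac{E\vartheta_1^2}{4D}\Big)=e^{-c_1^2D/16}.
\]
Sonin's function $y^2+y'^2/E$ has derivative $-2(D-2)\cot\vartheta\;y'^2/E$, so it is nonincreasing on $(0,\pi/2]$. At $\vartheta_1$ it is at most $2y(\vartheta_1)^2$. Together with the parity of $Q_\ell$, this gives $|Q_\ell(t)|\le\sqrt2\,e^{-c_1^2D/16}$ for $|t|\le t_0$. All terms in~\eqref{eq:three} are therefore at most $Ce^{-cD}$.\qed

\section{Spectrum of the Fourier features}\label{app:fourier}

We prove Theorem~\ref{thm:fourier}. Constants may depend on its fixed parameters.

By the expansion of a plane wave in Gegenbauer polynomials, $|\xi_j|$ equals the Bessel function $J_{j+D/2-1}(bD)$ times a factor independent of $j$. For large $D$ this function is positive, because its order exceeds its argument. The ratio $\varrho_j=|\xi_{j+1}/\xi_j|$ is given by the continued fraction
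\[
\varrho_j=\frac1{(2j+D)/(bD)-\varrho_{j+1}} ,
\]
whose partial denominators increase with $j$ and are at least $1/b>2$. Thus $\varrho_j$ decreases with $j$, and it tends to $\varrho$ when $j/D\to a$. Likewise
\[
\frac{d_{j+1}}{d_j}=\frac{2j+D}{2j+D-2}\cdot\frac{j+D-2}{j+1}
\]
decreases with $j$ and tends to $g$.

The numbers $\pi_j=d_j\lambda_j$ sum to $\|\sigma\|_2^2=1$. For $\gamma_0\in\{0,\frac14,\frac12\}$, the sequence $s_j=\pi_j^{1/2}d_j^{\gamma_0}$ is log-concave, and $s_{j+1}\le s_j/2$ for $j\ge CD$. The mode $j_*$ of $\pi$ satisfies $j_*/D\to a_c$ and $\pi_{j_*}\ge1/(CD)$. For each $a'<a_c$, the mass of $\pi$ on $j\le a'D$ is exponentially small.

\subsection{Case (i)}

Take $\cL=\emptyset$. Then $\Lambda$ is bounded, $\omega\le C/N$ and $\fl\le CD$. Theorem~\ref{thm:main} gives $\eg-\ers\to0$.

By~\eqref{eq:fixed}, $1/\kappa\le P/\zeta$, so $\lambda_j/\kappa\le C\pi_jd_\ell/d_j$. Fix $a'\in(a,a_c)$. The last bound tends to zero uniformly over $j>a'D$, and these degrees carry almost all of $\pi$. Hence $\kappa\Gamma\to1$ and $\kappa\dot\Gamma\to1$. The bound also tends to zero when $j-\ell$ is fixed, so $E_1,E_2\to\Delta+\sum_j\theta_j$.

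Equation~\eqref{eq:fixed} now gives $\Gamma/d_\ell\to\gamma$, and so $\dot\Gamma/d_\ell\to\gamma$. The claim follows from~\eqref{eq:RS} and the identity $pq+\Gamma(p+q)=PN-\Gamma^2$.

\subsection{Case (ii)}

Here $\zeta\asymp\pi_\ell\ge e^{-CD}$, so again $\fl\le CD$. Take $\cL=\{0,\dots,L\}$ with $L=\ell-\lceil C_2\log D\rceil$. For $C_2$ large we have $d_\cL\le d_\ell/D^3\le n/\fl^2$. Also $L>j_*$ and $s_L\le D^Cs_\ell$.

Let $\sigma_j$ be the component of $\sigma$ of degree $j$. Applying Lemma~\ref{lem:unc} to $u=Q_j$ for the last bound, we have
\[
\|\sigma_j\|_2=\pi_j^{1/2},\qquad\|\sigma_j\|_\infty=\pi_j^{1/2}d_j^{1/2},\qquad\|\sigma_j\|_4\le\delta_{d_j}^{1/4}\pi_j^{1/2}d_j^{1/4}.
\]
The factor $\delta_{d_j}$ is bounded, and it is at most $e^{-cD}$ for $j\ge j_*/2$. We claim that
\begin{equation}
\|\sigma_\perp\|_2^2\le D^C\pi_\ell,\qquad\|\sigma_\perp\|_\infty^2\le D^C\pi_\ell d_\ell,\qquad\|\sigma_\perp\|_4^4\le e^{-cD}\pi_\ell^2d_\ell .
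\label{eq:fouriernorms}
\end{equation}
For each norm, consider the corresponding sequence $s_j$.
\begin{itemize}
\item If $s_{L+1}\le s_L$, then $\sum_{j>L}s_j\le CDs_L$, and we apply the triangle inequality to $\sigma_\perp=\sum_{j>L}\sigma_j$. The $L^2$ norm always falls in this case.
\item Otherwise $s_j$ increases up to $L$, and we use $\sigma_\perp=\sigma-\sum_{j\le L}\sigma_j$. We have $\sum_{j\le L}s_j\le CDs_L$. Moreover $\|\sigma\|_\infty\le\sqrt2\le e^{-cD}s_{j_*}$, and $s_j\le e^{-cD}s_{j_*}$ for $j<j_*/2$. Since $s_{j_*}\le s_L$, these terms also respect the exponential gain in the $L^4$ bound.
\end{itemize}
This proves~\eqref{eq:fouriernorms}. Hence $\Lambda\le D^C$ and $\omega\le e^{-cD}$, and Theorem~\ref{thm:main} gives $\eg-\ers\to0$.

Finally, measure $\kappa$ in units of $\lambda_\ell$, and $P$, $N$, $\Gamma$ and $\dot\Gamma$ in units of $d_\ell$. For fixed $j$ we have $d_{\ell+j}/d_\ell\to g^j$ and $\lambda_{\ell+j}/\lambda_\ell\to\varrho^{2j}$. By monotonicity of the ratios, $d_{\ell+j}/d_\ell$ decays geometrically as $j$ decreases, and $\pi_{\ell+j}/\pi_\ell$ decays geometrically as $j$ increases, both uniformly in $D$. The sums~\eqref{eq:sums} therefore converge to the stated series, locally uniformly in $\kappa$. The left side of~\eqref{eq:fixed} is strictly increasing, so its root converges as well.\qed

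\end{document}
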